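# EXPANSIONS OF THE *k* NEAREST NEIGHBOR RISK UP TO THE BOUNDARY AND UNIFORMLY IN *k*

Claude

*Autonomous unpublished manuscript*

The risk of the $k$ nearest neighbor classifier is expanded to all orders for problems whose classes overlap at the edge of the support, where the density may jump, vanish or diverge. The exponents are explicit, and logarithms can occur. Under a transversality condition on the Bayes boundary, the expansion is uniform over all $k$ below the sample size, for any number of classes. For a family of two-class problems this locates the best odd $k$ to within $1+o(1)$. A second theorem treats finite smoothness and unbounded supports, including normal mixtures.

## 1. Introduction

The $k$ nearest neighbor classifier labels a point of $\mathbb R^n$ by polling the $k$ closest members of a labeled sample of size $m$. For fixed $k$, its error probability $R_{m,k}$ tends to the Cover–Hart limit $R_\infty(k)$ [6]. Snapp and Venkatesh [12], extending [10], proved for weighted $L^p$-metrics that

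$$R_{m,k}=R_\infty(k)+\sum_{j=2}^N c_jm^{-j/n}+O(m^{-(N+1)/n}).\tag{1}$$

They assumed that the class densities have $N+1$ bounded derivatives (C1), that the mixture density is bounded below on its support (C2), and that only one class is present near the edge of the support (C3). They asked for a theorem without C2 and C3. They also asked for the optimal $k$, observing that the error in (1) might not be uniform in $k$.

We address both questions. Suppose that the densities behave like powers $\alpha_i>-1$ of the distances to the faces of the support. Then $R_{m,k}$ has a complete expansion in terms of size $(k/m)^\lambda$, with possible logarithmic factors, where

$$\lambda=\frac{|T|+\alpha(T)+j}{n+\alpha(T)},\qquad \alpha(T)=\sum_{i\in T}\alpha_i,\qquad j=0,1,2,\dots\tag{2}$$

Here $T$ is a set of faces with a common point, and $T=\emptyset$ gives the exponents in (1). For majority voting with a transversal Bayes boundary, truncation at any order $\Lambda$ not of the form (2) leaves an error $O((k/m)^\Lambda)$, uniformly in $1\le k<m$. Flat faces are allowed with any norm, and curved boundaries with weighted Euclidean norms. A separate result, Theorem 2, contains (1) with its finite smoothness and extends it to unbounded supports.

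For growing $k$, the closest earlier results are those of Hall, Park and Samworth [7], Samworth [11], and Cannings, Berrett and Samworth [4]. For the standard classifier they give two terms of the excess risk, of orders $1/k$ and $(k/m)^{4/n}$, when $k$ lies between two powers of $m$. The last of these papers permits unbounded supports. Boundary effects have been studied for related statistics. The paper [9] gives a first-order boundary correction for moments of neighbor distances. The paper [14] bounds the bias of matching estimators up to the boundary, and finds its leading term when test points avoid the boundary; [13] gives rates on unbounded supports. We know of no earlier proof of an all-order risk expansion that is uniform in $k$, or that allows overlap at the boundary in general dimension.

Section 2 defines the classifier. Section 3 gives an exact formula for the risk and two examples. Section 4 states the Main Theorem and its consequence for the choice of $k$. Section 5 treats unbounded supports, and Section 6 concludes. Lemmas are in Appendix A and the remaining proofs are in Appendix B.

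## 2. The *k* nearest neighbor classifier

There are $C$ classes, with priors $P_l$ and densities $f_l$ on $\mathbb R^n$. Put

$$\pi_l=P_lf_l,\qquad f=\sum_l\pi_l,\qquad \eta_l=\pi_l/f,$$

and let $S$ be the closed support of $f(x)\,dx$. The test pair $(X,L)$ and the $m$ reference pairs are independent draws from this model. The Bayes risk is $R_B$.

Distances are measured by a norm $\|\cdot\|$, with balls $B(x,r)$. The Euclidean norm is $|\cdot|$, and a *weighted Euclidean* norm is $|Ax|$ with $A$ nonsingular. The letters $K$ and $c$ denote positive constants that may change from line to line.

**2.1. Voting and ties.** A *rule* is any function, possibly randomized, of the ordered labels of the $k$ nearest neighbors that returns $l$ when all these labels equal $l$. A *majority rule* returns a most frequent label and breaks ties by a procedure depending only on the set of tied labels. It may, for example, take the smallest tied label or a uniformly random one.

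## 3. The finite-sample risk

Let $\psi_l(x,r)=\int_{B(x,r)}\pi_l$ and $\psi=\sum_l\psi_l$. For $0<u<1$, let $r(x,u)$ be a solution of $\psi(x,r)=u$. Let $Q_l(x,r)$ be the probability that the rule at $x$ does not return $l$ when given $k$ independent labeled points conditioned to lie in $B(x,r)$.

We use the standard device of conditioning on the $(k+1)$st neighbor (cf. [5]). Let $m>k$, and let $U$ be the probability mass of the ball about $X$ through that neighbor. Then $U$ is Beta$(k+1,m-k)$ and independent of $X$. Given the ball, the $k$ points inside it are independent conditioned draws. Hence

$$R_{m,k}=\mathbb E\rho_k(U),\qquad \rho_k(u)=\int\sum_l\pi_l(x)Q_l(x,r(x,u))\,dx.\tag{3}$$

Since $\psi$ is absolutely continuous in $r$, every bounded measurable $\phi$ satisfies

$$\int_0^1\phi(u)\rho_k(u)\,du=\iint\phi(\psi)\sum_l\pi_l\,Q_l\,\partial_r\psi\;dr\,dx.\tag{4}$$

The natural scale for expanding (3) is

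$$M_{m,k}(\lambda)=\mathbb EU^\lambda=\frac{\Gamma(k+1+\lambda)}{k!}\,\frac{m!}{\Gamma(m+1+\lambda)},$$

together with its $\lambda$-derivatives $M^{(i)}_{m,k}(\lambda)=\mathbb E[U^\lambda\log^iU]$. By Stirling's series, $M_{m,k}(\lambda)$ is $(k/m)^\lambda$ times an asymptotic series in $1/k$ and one in $1/m$, each with leading term $1$. In particular, $M_{m,k}(\lambda)\asymp(k/m)^\lambda$ uniformly in $1\le k<m$.

Two examples show what an extension of (1) must allow for.

**Example 1 (A vanishing density).** Let $n=k=1$, with $f(x)=2x$ and $\eta_1(x)=x=1-\eta_2(x)$ on $[0,1]$. The ball through the nearest neighbor has a Beta$(1,m)$ mass $v$. Given $x$ and $v$, let $\theta$ be the probability that this neighbor has label $1$.

For small $v$, we have $\theta=\sqrt v$ if $x<\sqrt v/2$, and otherwise $\theta=x+v^2/(16x^3)$ as long as the ball does not reach $1$. The remaining $x$ form an interval of length $O(v)$ on which $\theta-x=O(v)$. Thus the conditional risk exceeds its limit $1/3$ by

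$$\int_0^1 2x(1-2x)(\theta-x)\,dx=\tfrac5{12}v^{3/2}+\tfrac18v^2\log v+O(v^2).$$

Averaging over $v$ gives

$$R_{m,1}=\frac13+\frac{5\sqrt\pi}{16}\,m^{-3/2}-\frac{\log m}{4m^2}+O(m^{-2}).$$

New exponents and logarithms therefore occur even for polynomial densities.

**Example 2 (A saddle on the Bayes boundary).** Take two classes, the Euclidean norm and $f=1$ on $[-\frac12,\frac12]^2$. Let $\zeta=\eta_2-\eta_1$ be smooth, equal to $-1$ near the edge and to $x_1^2-2x_2^2$ near the origin. Suppose that its zero set, a figure eight, contains no other critical point. Conditions C1–C3 hold.

The mean of $\zeta$ over a ball of small mass $u$ is $\zeta-u/(4\pi)$ near the origin and $\zeta+O(u)$ elsewhere. As $k\to\infty$ with $k/m\to u$, majority voting follows the sign of this mean wherever it is nonzero. Integrating $|\zeta|$ over the region where the sign changes shows that all limit points of $R_{m,k}-R_B$ lie between two positive multiples of $u^2\log(1/u)$.

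Suppose there were an expansion in the $M_{m,k}(j/2)$ with bounded coefficients and uniform error $O((k/m)^3)$. Along a subsequence of $k$ on which the coefficients converge, these limit points would equal a polynomial in $\sqrt u$ plus $O(u^3)$, which is impossible. Uniformity in $k$ thus needs a hypothesis on the Bayes boundary.

## 4. Main results

Write $t_+^\alpha$ for $t^\alpha$ if $t>0$, and for $0$ otherwise. Call $x_0\in S$ *pure* if only one class is present in some neighborhood of it.

**Conditions.**

**H1.** The set $S$ is compact. Near each point $x_0\in S$ that is not pure,

$$\pi_l=g_l\prod_{i=1}^d(\delta_i)_+^{\alpha_i},\qquad l=1,\dots,C.\tag{5}$$

Here $0\le d\le n$, the $\alpha_i>-1$ are real, the $g_l$ are $C^\infty$, and $\sum_lg_l(x_0)>0$. The $\delta_i$ vanish at $x_0$ and have linearly independent gradients there. Either they are affine, or else $d=1$, $\delta_1$ is $C^\infty$ and the norm is weighted Euclidean.

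Under (5), the posteriors $\eta_l=g_l/\sum_{l'}g_{l'}$ extend smoothly to the faces $\{\delta_i=0\}$.

**H2.** Suppose that $x_0$ is not pure and that exactly the classes $l_0,\dots,l_e$, with $e\ge1$, have the largest posterior at $x_0$. Then the gradients at $x_0$ of

$$\delta_1,\dots,\delta_d,\qquad \eta_{l_1}-\eta_{l_0},\dots,\eta_{l_e}-\eta_{l_0}$$

are linearly independent. The other classes, if any, either have positive total posterior at $x_0$ or are absent from a neighborhood of $x_0$.

**Example 3.** Condition H1 holds for the infinitely smooth problems of [12], where every point is pure or has $d=0$. It holds with any norm for normal mixtures truncated to a box. It also holds with any norm when $f$ is a product of beta densities or a Dirichlet density and the posteriors are smooth up to the boundary. If all $g_l$ are positive, H2 holds for almost every choice of priors, by Sard's theorem applied to the log-likelihood ratios on each face.

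Fix a finite cover of $S$ by neighborhoods that are pure or of type (5). Let $\mathcal E$ be the discrete set of numbers (2), where $T\subseteq\{1,\dots,d\}$ in any of these neighborhoods. Let $\nu\le n$ be the largest number of nonzero $\alpha_i$ in one neighborhood.

**MAIN THEOREM.** *Assume H1, and let $\Lambda>0$ with $\Lambda\notin\mathcal E$.*

(i) *For each $k$ and each rule there are coefficients $c_{\lambda i}(k)$, independent of $m$ and $\Lambda$, and a constant $K$ such that, for all $m>k$,*

$$\Bigl|R_{m,k}-R_\infty(k)-\sum_{\substack{\lambda\in\mathcal E\\0<\lambda<\Lambda}}\ \sum_{i=0}^{\nu}c_{\lambda i}(k)\,M^{(i)}_{m,k}(\lambda)\Bigr|\le K\Bigl(\frac km\Bigr)^{\Lambda}.\tag{6}$$

*If all $\alpha_i=0$, there are no logarithms, and only the exponents $j/n$ with $j\ge2$ appear.*

(ii) *If H2 also holds and the rules are majority rules, then each $c_{\lambda i}(k)$ is bounded in $k$, and $K$ can be chosen independently of $k$.*

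(iii) *If, in addition, $C=2$, then $R_\infty(k)$ and each $c_{\lambda i}(k)$ have complete asymptotic expansions in nonnegative integer powers of $1/k$ as $k\to\infty$ through odd values.*

**Remark 1.** For fixed $k$, Stirling's series converts (6) into a complete expansion in the functions $m^{-\lambda-j}\log^im$. When all $\alpha_i=0$, it gives (1) for every $N$ without C3. This was asserted without proof for smooth boundaries in [12, Remark 4]. Part (i) proves that assertion for weighted Euclidean norms, and its analogue for boxes and simplices with every norm.

**Remark 2.** Part (ii) includes problems in which three or more Bayes regions meet. Example 2 shows that H2 cannot be omitted.

We now turn to the choice of $k$. Assume H1 and H2, with $C=2$ and all $\alpha_i=0$, and use majority voting with odd $k$. Suppose that the Bayes boundary $\Sigma=\{\eta_1=\frac12\}$ is nonempty, and put

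$$\Omega=\int_\Sigma\frac{f}{4|\nabla\eta_1|},\qquad \gamma_j=\lim_{k\to\infty}c_{j/n,\,0}(k)\quad(j\ge1).$$

Integrals over submanifolds are taken with respect to surface measure.

For $t\ge0$, consider the Euclidean ball centered at height $t$ above a hyperplane whose part above the hyperplane has volume $1$. Let $t+\ell_n(t)$ be the height of the centroid of that part. The function $\ell_n$ is positive near $0$ and vanishes for large $t$.

**COROLLARY.** (a) *We have $\gamma_1=\gamma_2=0$. For the Euclidean norm,*

$$\gamma_3=\int_0^\infty\ell_n(t)^2\,dt\ \int_{\Sigma\cap\partial S}f^{1-3/n}\,\frac{(\partial_\perp\eta_1)^2}{|\nabla_\parallel\eta_1|},\tag{7}$$

*where $\partial_\perp$ and $\nabla_\parallel$ are the normal derivative and tangential gradient on $\partial S$.*

(b) *Suppose that some $\gamma_j$ is nonzero, and let $J$ be the least such index. Then $\gamma_J>0$. There are $\varepsilon>0$ and a polynomial $\Pi$ of degree $J$ such that every minimizer $k_m^*$ of $R_{m,k}$ over odd $k\le\varepsilon m$ satisfies*

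$$\bigl|k_m^*-\Pi(m^{1/(n+J)})\bigr|\le1+o(1).$$

*The leading coefficient of $\Pi$ is $\bigl(n\Omega/(J\gamma_J)\bigr)^{n/(n+J)}$.*

**Remark 3.** When $J=4$, this refines the known order $m^{4/(n+4)}$ of the optimal $k$ [4, 7, 11] to a formula with bounded error. By (7), however, $J=3$ for the Euclidean norm whenever $\Sigma$ meets a face at other than a right angle. The optimal $k$ then has order $m^{3/(n+3)}$.

## 5. Unbounded supports and normal densities

For fixed $k$, Conditions C2 and C3 can be replaced by an integrability condition, at the price of a finite expansion. Control of derivatives relative to the local density is used in a similar way in [3, 4].

**THEOREM 2.** *Fix a norm, a rule, an integer $N\ge1$, a constant $K_0$ and $0<\Lambda\le(N+1)/n$. Suppose that there are positive measurable functions $\sigma,\tau$ such that almost every $x$ with $f(x)>0$ satisfies one of the following:*

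(a) *On $B(x,\sigma(x))$, the partial derivatives of each $\pi_l$ of each order $j\le N+1$ exist and are bounded by $K_0f(x)\sigma(x)^{-j}$; and $\tau(x)=f(x)\sigma(x)^n$.*

(b) *All but one of the $\pi_l$ vanish on $B(x,\sigma(x))$; and $\tau(x)=\psi(x,\sigma(x))$.*

*If $\int f\tau^{-\Lambda}<\infty$, there are constants $a_j$ such that*

$$R_{m,k}=R_\infty(k)+\sum_{0<2j<n\Lambda}a_jM_{m,k}(2j/n)+O(m^{-\Lambda}).\tag{8}$$

*The error constant depends only on $n,k,C,N,\Lambda,K_0$, an upper bound for the integral, and the constants comparing the norm with $|\cdot|$.*

Under C1–C3, take $\sigma$ to be a small constant. Then $\tau$ is bounded below, and (8) with $\Lambda=(N+1)/n$ gives (1), uniformly in the metric parameter $p$.

For any finite mixture of nondegenerate normal densities, take $\sigma(x)=(1+|x|)^{-1}$. Then (a) holds for every $N$, and the integral is finite for every $\Lambda<1$. All terms of (1) with $j<n$ therefore survive, with error $O(m^{-1+\epsilon})$ for every $\epsilon>0$. This covers the problems simulated in [12], which have $n=12$ and $n=25$. The restriction $\Lambda<1$ cannot be dropped in general.

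**Example 4 (The normal problem of [12] in the plane).** Take $k=1$, the Euclidean norm and two equiprobable normal classes with identity covariance and means $(\pm1,0)$. We show that

$$R_{m,1}-R_\infty(1)\sim\frac{\sqrt{2\log m}}{2\pi m}.$$

The mean over a circle of radius $r$ about $x$ of a class density with center $\mu$ is its value at $x$ times $\exp\{-r^2/2+G(r^2|x-\mu|^2)\}$, where $G(t)=\log\sum_j(t/4)^j/j!^2$. Termwise comparison gives $0<G'\le G'(0)=\frac14$.

Code the labels as $\pm1$, and let $r$ be the nearest neighbor distance. By the mean value theorem, the conditional mean of the neighbor's label is

$$\theta=\tanh\bigl(x_1-2x_1r^2G'(t)\bigr)\quad\text{for some }0\le t\le r^2(1+|x|)^2.$$

Moreover,

$$R_{m,1}-R_\infty(1)=\tfrac12\,\mathbb E[\tanh X_1\,(\tanh X_1-\theta)].$$

For $r\le1$ we have $\psi(x,r)\ge cf(x)r^2$ and $|\tanh x_1-\theta|\le Kr^2e^{-|x_1|/2}$. Since $\mathbb P\{f(X)<t\}\le Kt$, the event $r>1$ has probability $O(1/m)$.

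Put $x_2=y\sqrt{2\log m}$, so that $mf(x)$ is $m^{1-y^2}$ times a bounded positive function of $x_1$. Then

$$mf(x)\,\mathbb E[r^2;\,r\le1\mid X=x]\le K\min(1,m^{1-y^2}).$$

For $|y|<1$, the variable $\pi mf(x)r^2\mathbf 1_{\{r\le1\}}$ is uniformly integrable and converges in law to a unit exponential, while $r(1+|x|)\to0$ in probability. Dominated convergence yields

$$\frac{m\,(R_{m,1}-R_\infty(1))}{\sqrt{2\log m}}\to\frac2{4\pi}\int_{\mathbb R} x_1\tanh x_1\,\operatorname{sech}^2x_1\,dx_1=\frac1{2\pi}.$$

## 6. Conclusion

Under H1 and H2, one expansion describes majority voting both for fixed $k$ and for growing $k$. The edge of the support can introduce new exponents and logarithms, and can change the order of the best $k$.

Three cases are not settled here: overlap at a curved boundary under a non-Euclidean norm, uniformity in $k$ for unbounded supports, and part (iii) for more than two classes.

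## APPENDIX A

**Lemmas.** The outcome of a close vote is sensitive to changes of order $k^{-1/2}$ in the label probabilities. The first lemma shows that this sensitivity disappears when the margins between the leading classes are held fixed. The binomial smoothing bound in its proof is familiar from lattice approximation (cf. [2]).

Let $q_{l,k}(p)$ be the probability that a majority rule does not return $l$ from $k$ independent labels of law $p$. It is a homogeneous polynomial of degree $k$ in $p$. Let $p^0$ be a probability vector whose largest entries have indices $\mathbb L_0=\{l_0,\dots,l_e\}$, and put

$$D(p)=(p_{l_1}-p_{l_0},\dots,p_{l_e}-p_{l_0}).$$

Call $v\in\mathbb R^C$ *admissible* if $\sum_lv_l=0$ and $D(v)=0$.

**LEMMA 1.** *Suppose that $e=0$ or $\sum_{l\notin\mathbb L_0}p_l^0>0$. For probability vectors $p$ near $p^0$ and admissible $v_1,\dots,v_j$,*

$$|\partial_{v_1}\cdots\partial_{v_j}q_{l,k}(p)|\le K_j|v_1|\cdots|v_j|,$$

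*with $K_j$ independent of $k$. If $e=0$, then $q_{l,k}-\mathbf 1_{\{l\ne l_0\}}$ and each of its admissible derivatives are exponentially small in $k$.*

**Proof.** Identify a finitely supported signed measure on a lattice with its generating Laurent polynomial. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients; this norm is submultiplicative.

The vector of votes has law $\mathsf P_p^k$, where $\mathsf P_p=\sum_lp_lz_l$. The derivative in question is zero if $j>k$. Otherwise it is the integral of a $[0,1]$-valued function against

$$k(k-1)\cdots(k-j+1)\,\mathsf P_p^{k-j}\mathsf P_{v_1}\cdots\mathsf P_{v_j}.\tag{9}$$

By Hoeffding's inequality, outside an event of exponentially small probability, $k-j$ votes give each class of $\mathbb L_0$ a lead exceeding $j$ over each class outside it. At an exponentially small cost, we may therefore decide the vote among $\mathbb L_0$ alone. This settles the case $e=0$.

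For $e\ge1$, the restricted decision depends only on the image of the vote vector under $D$. Push (9) forward to $\mathbb Z^e$, so that now

$$\mathsf P_p=\sum_{a=1}^ep_{l_a}z_a+p_{l_0}(z_1\cdots z_e)^{-1}+\sum_{l\notin\mathbb L_0}p_l.$$

For admissible $v$, both $\mathsf P_v$ and its gradient vanish at $(1,\dots,1)$. Hence

$$\mathsf P_v=\sum_{a,b}(z_a-1)(z_b-1)\mathsf R_{ab},\qquad\|\mathsf R_{ab}\|_1\le K|v|,$$

for Laurent polynomials $\mathsf R_{ab}$ chosen linearly in $v$.

By hypothesis, there is a fixed $\theta>0$ such that, for each $a$, we can write $\mathsf P_p=\theta(1+z_a)/2+(1-\theta)\mathsf P'$ with $\mathsf P'$ a probability law. The norm of $(z-1)((1+z)/2)^h$ is twice the largest Bin$(h,\frac12)$ probability, so it is at most $2(h+1)^{-1/2}$. With $Y\sim\mathrm{Bin}(h,\theta)$, it follows that

$$\|(z_a-1)\mathsf P_p^h\|_1\le2\,\mathbb E(Y+1)^{-1/2}\le2\bigl(\theta(h+1)\bigr)^{-1/2}.$$

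For $j\ge1$, divide the $k-j$ factors $\mathsf P_p$ in (9) as evenly as possible among the $2j$ factors $z_a-1$. This gains $O(k^{-j})$, which cancels the prefactor. ∎

The next lemma flattens the boundary while preserving distances from the test point.

**LEMMA 2.** *In (5), after multiplying the $\delta_i$ by smooth positive functions and adjusting the $g_l$, there are a norm $|\cdot|_*$ and a smooth map $\Theta(x,w)$, defined near $(x_0,0)$, such that $\Theta(x,\cdot)$ is a diffeomorphism onto a neighborhood of $x$ and*

$$\|\Theta(x,w)-x\|=|w|_*,\qquad\delta_i(\Theta(x,w))=\delta_i(x)+w_i,\qquad|w_i|\le\tfrac12|w|_*\quad(i\le d).$$

**Proof.** In the affine case, scale the $\delta_i$ to be $\frac12$-Lipschitz and complete them to affine coordinates with linear part $\mathsf L$. Take $\Theta=x+\mathsf L^{-1}w$ and $|w|_*=\|\mathsf L^{-1}w\|$.

In the curved case we follow the usual proof of the Morse lemma. A linear change of variables makes the norm Euclidean. The signed distance $\varrho$ to $\{\delta_1=0\}$ is smooth near $x_0$, and we may take $\delta_1=\varrho/2$.

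Let $v=(v_1,v')$ be the coordinates of $x'-x$ in a smooth orthonormal frame with first vector $\nabla\varrho(x)$. Put $\Delta=\varrho(x')-\varrho(x)$. The function $|v|^2-\Delta^2$ is nonnegative because $\varrho$ is $1$-Lipschitz, and it vanishes when $v'=0$. Taylor's formula in $v'$ therefore gives

$$|v|^2-\Delta^2=v'^{\,T}\mathsf H(x,v)v',$$

with $\mathsf H$ smooth and symmetric. Since $\Delta=v_1+O(|v|^2)$, the matrix $\mathsf H(x,0)$ is the identity. Thus $x'\mapsto w=\frac12(\Delta,\mathsf H^{1/2}v')$ is a local diffeomorphism. Let $\Theta(x,\cdot)$ be its inverse, and set $|w|_*=2|w|$. ∎

The last lemma is a version of the classical Mellin analysis of monomial integrals (cf. [1, Chapter 7]). Write $s^a=\prod_hs_h^{a_h}$ and $ds/s=\prod_hds_h/s_h$.

**LEMMA 3.** *Fix $a\in(0,\infty)^q$, $b\in[0,\infty)^q$ and $s^*>0$. Let $A$ be smooth on $[0,\infty)\times[0,1]^{q-1}$ and zero for $s_1\ge s^*$. Let $\Lambda>0$ lie outside $\mathcal E'=\{(b_h+j)/a_h:1\le h\le q,\ j=0,1,\dots\}$. Then the image of the measure $s^{a+b}A(s)\,ds/s$ under $s\mapsto s^a$ has a density*

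$$\mathcal I_A(u)=\sum_{\lambda\in\mathcal E',\,\lambda<\Lambda}\ \sum_{i<q}h_{\lambda i}(A)\,u^\lambda\log^iu+O(u^\Lambda).$$

*The $h_{\lambda i}$ are linear in $A$. They and the error constant are bounded by $K\|A\|_{C^M}$, with $K$ and $M$ independent of $A$.*

**Proof.** For $\operatorname{Re}z<0$,

$$Z(z):=\int_0^\infty u^{-z-1}\mathcal I_A(u)\,du=\int s^{b-za}A(s)\,\frac{ds}s.$$

Integrate by parts repeatedly in each variable. The $(j+1)$st integration in $s_h$ raises its exponent by one and introduces the factor $(b_h+j-za_h)^{-1}$. This continues $Z$ meromorphically past $\operatorname{Re}z=\Lambda$, with poles only in $\mathcal E'$, each of order at most $q$.

The integrations in $s_1$ produce no boundary terms. Performing at least two of them gives

$$|Z(z)|\le K\|A\|_{C^M}(1+|z|)^{-2}$$

in $-1\le\operatorname{Re}z\le\Lambda$, away from the poles. Mellin inversion gives $\mathcal I_A(u)=(2\pi\mathrm i)^{-1}\int_{\operatorname{Re}z=-1}u^zZ(z)\,dz$. Move the contour to $\operatorname{Re}z=\Lambda$. The residues give the sum, and the new contour gives the error. ∎

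## APPENDIX B

**Proof of the Main Theorem.** By (3), the bound (6) follows if, for almost every $u\in(0,1)$,

$$\rho_k(u)=\sum_{\lambda\in\mathcal E,\,\lambda<\Lambda}\ \sum_{i\le\nu}c_{\lambda i}(k)\,u^\lambda\log^iu+O(u^\Lambda),\tag{10}$$

and the terms with $\lambda=0$ reduce to $R_\infty(k)$. For (ii), the coefficients and error constant must be bounded in $k$. Since $0\le\rho_k\le1$, it is enough to treat $u\le u_0$, with $u_0>0$ independent of $k$.

*Localization.* Insert in the right side of (4) a finite smooth partition of unity in $x$, with small supports. Insert also a smooth cutoff in $r$ that has small support and equals $1$ near $0$. By compactness, $\inf_{x\in S}\psi(x,r)>0$ for each $r>0$, so this cutoff does not affect $\rho_k$ on some interval $(0,u_0)$. Pure neighborhoods contribute zero.

Consider a neighborhood of a point $x_0$ that is not pure. It inherits a representation (5) from the fixed cover, after the factors that are positive at $x_0$ are absorbed into the $g_l$. Let $\chi(x,r)$ be the product of the two cutoffs. Apply Lemma 2, and complete the $\delta_i$ to smooth coordinates $(\delta_1,\dots,\delta_d,y)$ centered at $x_0$, with $dx=\mathsf J\,d\delta\,dy$. With $G_l(x,w)=g_l(\Theta(x,w))\,|\det\partial_w\Theta|$, we have

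$$\psi_l(x,r)=\int_{|w|_*\le r}G_l(x,w)\prod_i(\delta_i+w_i)_+^{\alpha_i}\,dw.\tag{11}$$

*Sectors.* Split the domain according to the order of $r,\delta_1,\dots,\delta_d$, as in Hepp's sector decomposition [8]. In one sector, let

$$I=\{i:\delta_i<r\},\qquad I_0=\{i:\delta_i>r,\ \alpha_i=0\},$$

and list the other indices so that $\delta_{i_1}>\dots>\delta_{i_{q-1}}>r$. Note that $q-1\le\nu$. Substitute

$$\delta_{i_h}=s_1\cdots s_h,\qquad r=s_1\cdots s_q,\qquad\delta_i=rt_i\ \ (i\in I),\qquad\delta_i=r+t_i\ \ (i\in I_0).$$

We group together sectors with the same $I$, $I_0$ and list $(i_h)$. The ranges are then $s_1>0$, $0<s_h<1$ for $h\ge2$, $0<t_i<1$ for $i\in I$, and $t_i>0$ for $i\in I_0$. On the support of $\chi$, the variables $s_1$, $y$ and $(t_i)_{i\in I_0}$ are small.

Put $T_h=I\cup\{i_h,\dots,i_{q-1}\}$ and

$$a_h=n+\alpha(T_h)>0,\qquad b_h=|T_h|+\alpha(T_h)\ge0.$$

For $|v|_*\le1$, define

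$$\kappa(t,v)=\prod_{i\in I}(t_i+v_i)_+^{\alpha_i},\qquad F_l(v)=G_l(x,rv)\prod_{h<q}(1+s_{h+1}\cdots s_q\,v_{i_h})^{\alpha_{i_h}}.$$

Let $\omega$ be the measure on $\{|v|_*=1\}$ for which $dw=r^{n-1}dr\,\omega(dv)$ when $w=rv$. From (11),

$$\psi_l=s^aV_l,\quad V_l=\int_{|v|_*\le1}\kappa F_l\,dv;\qquad r\,\partial_r\psi=s^aW\ \text{ a.e.},\quad W=\int\kappa\sum_lF_l\,d\omega.$$

The nonsmooth factor $\kappa$ does not involve $s$, $y$ or $(t_i)_{i\in I_0}$. Because $|v_i|\le\frac12$ for $i\le d$, each derivative of $F_l$ in these variables is uniformly bounded, also for small negative $s_1$, and $\sum_lF_l\ge c$. Because $\alpha_i>-1$, we have $c\le\int\kappa\,dv\le K$ uniformly in $t$. Hence the $V_l$ have uniformly bounded derivatives in the same variables, and $V=\sum_lV_l\ge c$.

Put $W_0(t)=\int\kappa\,d\omega$ and $\vartheta(dt)=W_0(t)\prod_{i\in I}t_i^{\alpha_i}\,dt$. This measure is finite on the bounded range of $t$ that matters. Indeed, its mass is a constant multiple of

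$$\int_{1<|w|_*<2}\ \int_{(0,|w|_*)^I}\ \prod_{i\in I}\delta_i^{\alpha_i}(\delta_i+w_i)_+^{\alpha_i}\,d\delta\,dw<\infty.$$

The substitution now gives

$$\chi\,\pi_l\,\partial_r\psi\,dr\,dx=s^{a+b}A_l\,\frac{ds}s\,dy\,\vartheta(dt),\qquad A_l=\chi\,g_l\,\mathsf J\,W/W_0.\tag{12}$$

Each $(s,y)$-derivative of $A_l$ is bounded uniformly in $t$, outside a null set.

*Mass and vote margins as coordinates.* The label distribution in the ball is $p=(V_l/V)_l$. When $s_1=0$ we have $r=0$ and $p=\eta(x)$.

For (ii), define $D$ as in Lemma 1 with $p^0=\eta(x_0)$. By H2 we can write $y=(y',y'')$, with $y'\in\mathbb R^e$, so that $\partial_{y'}D(\eta)$ is invertible at $x_0$. For (i), and when $e=0$, take $y'$ and $D$ to be empty. With the other variables held fixed, consider the map

$$(s_1,y')\longmapsto(\tilde s_1,\mu)=\bigl(s_1V^{1/a_1},\,D(p)\bigr).\tag{13}$$

When $s_1$, $y$ and $(t_i)_{i\in I_0}$ vanish, its Jacobian matrix is block triangular, with diagonal blocks $V^{1/a_1}$ and $\partial_{y'}D(\eta)(x_0)$. The inverse of this matrix is uniformly bounded, as is each derivative of (13). By the inverse function theorem, (13) is a diffeomorphism on a neighborhood of fixed size, uniformly in the remaining variables. Each derivative of its inverse in $(\tilde s_1,s_2,\dots,s_q,\mu)$ is uniformly bounded.

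These neighborhoods depend on neither the cutoffs nor $k$. We may therefore choose the support of $\chi$ well inside them, for all of the finitely many sectors.

Apply (13), absorb its Jacobian into $A_l$, extend $A_l$ by zero and rename $\tilde s_1$ as $s_1$. Since $s^{a+b}$ changes only by a smooth positive factor, which we also absorb, (12) retains its form with $d\mu\,dy''$ in place of $dy$. Now $\psi=s^a$ exactly. The new $A_l$ have uniformly bounded supports and uniformly bounded $(s,\mu)$-derivatives. By (4), the sector contributes to $\rho_k(u)$ the amount

$$\int\mathcal I_A(u)\,d\mu\,dy''\,\vartheta(dt),\qquad A=\sum_lA_lQ_l.\tag{14}$$

The parameter measure is finite, and every $(b_h+j)/a_h$ belongs to $\mathcal E$. Lemma 3 thus yields (10) once the $s$-derivatives of $Q_l$ are bounded.

*Proof of* (i). A labeled point in the ball can be written $(\Theta(x,rv),l)$, where $(v,l)$ has density $\kappa F_l/V$. Its distance from $x$ is $r|v|_*$. Hence

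$$Q_l=V^{-k}\sum_{l^1,\dots,l^k}\int\epsilon_l\prod_{j=1}^k\kappa(t,v^j)F_{l^j}(v^j)\,dv^1\cdots dv^k,\tag{15}$$

where $\epsilon_l\in[0,1]$ depends only on the labels and the order of the $|v^j|_*$. For fixed $k$, each $s$-derivative is bounded, so (10) holds.

The posteriors are continuous almost everywhere on $\{f>0\}$, so $\rho_k(u)\to R_\infty(k)$ as $u\to0$. This identifies the terms with $\lambda=0$.

Suppose that all $\alpha_i=0$. Then $q=1$ in every sector, and the exponents are $j/n$. In the neighborhoods (5) we have $r(x,u)=O(u^{1/n})$. Also $Q_l(x,r)-Q_l(x,0+)=O(r)$ uniformly, since the posteriors are Lipschitz. At each interior point this difference is $O(r^2)$, by the symmetry $v\mapsto-v$ of the ball. Dominated convergence gives $\rho_k(u)-R_\infty(k)=o(u^{1/n})$, so the exponent $1/n$ is absent.

*Proof of* (ii). Now $Q_l=q_{l,k}(p)$. In the coordinates (13) we have $D(p)=\mu$ and $\sum_lp_l=1$. Every $s$-derivative of $p$ of positive order is therefore admissible. By the chain rule and Lemma 1, the $s$-derivatives of $Q_l$ are bounded independently of $k$.

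The only case permitted by H2 and not covered by Lemma 1 is that in which no class outside $\mathbb L_0$ is present near $x_0$. Then $\mu$ determines $p$, and $Q_l$ does not depend on $s$ at all. In either case, Lemma 3 bounds the coefficients and the error in (14) independently of $k$.

*Proof of* (iii). Where $e=0$, Lemma 1 shows that the contribution to each coefficient is a constant plus an exponentially small term.

Where $e=1$, take $\mu=p_2-p_1$. For odd $k$, class $2$ wins with probability $\mathbb P\{\beta_k<\mu\}$, where $\beta_k$ is the median of $k$ independent uniform variables on $[-1,1]$. The contribution of (14) to a coefficient is thus

$$\int\bigl[\varphi_1(\mu)\,\mathbb P\{\beta_k<\mu\}+\varphi_2(\mu)\,\mathbb P\{\beta_k>\mu\}\bigr]d\mu,\qquad\varphi_l=\int h_{\lambda i}(A_l)\,dy''\,\vartheta(dt).$$

The $\varphi_l$ are smooth and compactly supported, because $h_{\lambda i}$ is a bounded linear functional on $C^M$. The contribution therefore equals $\mathbb E\Phi(\beta_k)$ for the smooth function $\Phi(\beta)=\int_\beta^\infty\varphi_1+\int_{-\infty}^\beta\varphi_2$.

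The density of $\beta_k$ is proportional to $(1-\beta^2)^{(k-1)/2}$. Its odd moments vanish, and

$$\mathbb E\beta_k^{2j}=\prod_{i=1}^j\frac{2i-1}{k+2i}.$$

Taylor's formula for $\Phi$ gives the expansion in $1/k$ to every order. ∎

**Proof of the Corollary.** Let $\bar\eta(x,u)$ be the share of class $1$ in the ball of mass $u$ about $x$. As $k\to\infty$ through odd values, $\rho_k(u)$ tends to the risk $\rho_\infty(u)$ of the classifier that compares $\bar\eta$ with $\frac12$ and tosses a fair coin at equality. The uniformity of (10) gives

$$\rho_\infty(u)-R_B\sim\sum_{j\ge1}\gamma_ju^{j/n}$$

as $u\to0$ outside a null set. The left side is the integral of $f\,|2\eta_1-1|$ times the probability of disagreeing with the Bayes rule. In particular, the first nonzero $\gamma_j$ is positive.

(a) Put $h=u^{1/n}$. In the neighborhoods (5), $\bar\eta-\eta_1$ is $O(h)$, and it is $O(h^2)$ if the ball meets no face. A disagreement requires $|\eta_1-\frac12|\le|\bar\eta-\eta_1|$. By H2, the functions $\eta_1,\delta_1,\dots,\delta_d$ are part of a coordinate system near each point of $\Sigma$.

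Consequently, points whose ball meets no face contribute $O(h^4)$. Points within $O(h)$ of $j\ge1$ faces contribute $O(h^{2+j})$. Thus $\gamma_1=\gamma_2=0$, and only single faces contribute to $\gamma_3$.

For the Euclidean norm, at distance $t(u/f)^{1/n}$ from a single face, first-order Taylor expansion gives

$$\bar\eta-\eta_1=(u/f)^{1/n}\ell_n(t)\,\partial_\perp\eta_1+o(h),$$

with the normal pointing inward. Integrating $|2\eta_1-1|$ with respect to $\eta_1$ over the region of disagreement gives the square of the leading term, plus $o(h^2)$. To leading order, the remaining volume element is $(u/f)^{1/n}dt/|\nabla_\parallel\eta_1|$ times surface measure on $\Sigma\cap\partial S$. Multiplying by $f$ and applying dominated convergence gives (7).

(b) By H2 and the coarea formula, $\eta_2(X)-\eta_1(X)$ has a continuous density near $0$, with value $2\Omega>0$ at $0$. The median representation gives

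$$R_\infty(k)-R_B\sim\Omega\,\mathbb E\beta_k^2\sim\Omega/k,$$

and this difference is positive for every odd $k$. By (iii), $c_{j/n,0}(k)=\gamma_j+O(1/k)$. It follows from (ii) that, for small $\varepsilon$,

$$R_{m,k}-R_B\asymp k^{-1}+(k/m)^{J/n}\qquad(k\le\varepsilon m,\ k\text{ odd}).$$

Put $\xi=m^{1/(n+J)}$. Then $k_m^*/\xi^J$ stays in a compact subset of $(0,\infty)$.

For $k=w\xi^J$ we have $k/m=w\xi^{-n}$. Parts (ii) and (iii) and Stirling's series give, uniformly for $w$ in compact sets,

$$\xi^J(R_{m,k}-R_B)=\Psi(w,1/\xi)+O(\xi^{-2J-1}).$$

Here $\Psi$ is a polynomial in its second argument with smooth coefficients, and $\Psi(w,0)=\Omega/w+\gamma_Jw^{J/n}$. The latter has a unique, nondegenerate minimum at $w_0=(n\Omega/(J\gamma_J))^{n/(n+J)}$.

By the implicit function theorem, the nearby minimizer $w(1/\xi)$ of $\Psi(\cdot,1/\xi)$ is smooth in $1/\xi$, and $k_m^*/\xi^J\to w_0$. Some odd integer lies within $1$ of $\xi^Jw(1/\xi)$. Comparing its risk with that of $k_m^*$, and expanding $\Psi$ to second order in $w$, gives

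$$\bigl(k_m^*-\xi^Jw(1/\xi)\bigr)^2\le1+o(1).$$

Let $\Pi(\xi)$ be $\xi^J$ times the Taylor polynomial of $w(\cdot)$ of degree $J$, evaluated at $1/\xi$. ∎

**Proof of Theorem 2.** Fix $x$ satisfying (a), and write $r=\sigma t$. Put

$$F_l(v)=\frac{\pi_l(x+\sigma tv)}{f(x)},\qquad V(t)=\int_{\|v\|\le1}\sum_lF_l(v)\,dv.$$

Then $\psi=\tau t^nV(t)$, and (15) holds with $\kappa=1$. These formulas extend $V$ and $Q_l$ to even functions of $t$. On a fixed interval $|t|\le t_0$, the function $V$ is bounded below, and both functions have uniformly bounded $C^{N,1}$ norms. After $t_0$ is decreased, the odd map $t\mapsto z=tV(t)^{1/n}$ has an inverse with uniformly bounded $C^{N,1}$ norm.

Thus $Q_l$ is an even $C^{N,1}$ function of $z=(u/\tau)^{1/n}$ on a fixed interval $|z|\le z_0$. Since $n\Lambda\le N+1$, Taylor's formula gives

$$\Bigl|\sum_l\eta_l(x)Q_l(x,r(x,u))-\sum_{0\le2j<n\Lambda}A_j(x)(u/\tau)^{2j/n}\Bigr|\le K(u/\tau)^\Lambda,$$

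with $|A_j|\le K$. The same inequality holds for $z>z_0$, because each term on the left is then $O(z^{n\Lambda})$.

In case (b) the inequality holds with all $A_j=0$, since the conditional error probability is zero for $u\le\tau$ and at most one otherwise.

Multiply by $f(x)$ and integrate. The coefficients $a_j=\int fA_j\tau^{-2j/n}$ are finite by Hölder's inequality, and $a_0=R_\infty(k)$. Substitution in (3) proves (8), with the stated dependence of the constant. ∎
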